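# A SHORT PROOF OF A RELAXATION THEOREM FOR AUTONOMOUS INTEGRAL FUNCTIONALS WITH DISCONTINUOUS INTEGRAND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L:\mathbb R^N\times\mathbb R^N\to\mathbb R$ be a Borel function whose bipolar $L^{**}$ in the second variable is finite, and let

$$F(y)=\int_a^b L(y(t),y'(t))\,dt,\qquad F^{**}(y)=\int_a^b L^{**}(y(t),y'(t))\,dt$$

on the absolutely continuous curves with prescribed end points. Mariconda and Treu proved that $\inf F=\inf F^{**}$ if $L(x,\xi)$ is continuous in $x$, is bounded on compact sets and has conical growth. We give a short direct proof, based on Lebesgue's differentiation theorem. It requires only upper semicontinuity of $L$ in $x$, with no growth or boundedness assumption.

*Mathematics Subject Classification.* 49J45, 49N60.

*Keywords and phrases.* Relaxation, bipolar, non-coercive, discontinuous, calculus of variations.

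## 1. INTRODUCTION

This note compares the values of the two problems

$$\inf\left\{F(y)=\int_a^b L(y(t),y'(t))\,dt:\ y\in AC([a,b],\mathbb R^N),\ y(a)=A,\ y(b)=B\right\}\tag{$P$}$$

$$\inf\left\{F^{**}(y)=\int_a^b L^{**}(y(t),y'(t))\,dt:\ y\in AC([a,b],\mathbb R^N),\ y(a)=A,\ y(b)=B\right\}\tag{$P^{**}$}$$

where $L$ is Borel and both $L$ and $L^{**}$ are real valued. Their equality is classical for continuous superlinear integrands [8]. Cellina [5] replaced superlinearity by a weaker condition (GA). Mariconda and Treu [10, Th. 3.6] then removed the continuity in $\xi$: it suffices that $L$ be continuous in $x$, be bounded on compact sets and satisfy a conical growth condition (CGA).

The proof in [10] first uses a theorem of Cellina and two geometric lemmas to bound the velocities needed to approximate $L^{**}$. It then applies the theorem of Alberti and Serra Cassano [1] on the absence of a Lavrentiev gap, a measurable selection argument and Lyapunov's convexity theorem.

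We prove the result without any of these tools, assuming only that $L$ is upper semicontinuous in $x$. We use the formula for $L^{**}$ in terms of convex combinations, Lebesgue's differentiation theorem and the convergence theorems for integrals. The idea is to set aside a small fraction of the available time. This reserve pays at once for all the errors of a polygonal approximation, including those made where $y'$ is large. In the last section we combine the result with a known regularity theorem, under (GA).

Several ingredients have precedents. Realizing a convex combination of velocities by a zigzag is the classical device of Bogolyubov and Young; see [8, Ch. X]. Bertin [2] chooses almost optimal combinations point by point and patches them by a covering argument. Slowing a curve down where it is fast and recovering the time elsewhere is the method of [6]; see [7] for an exposition and for the history of the Lavrentiev problem with two fixed end points. Correcting errors with a fixed finite set of velocities is akin to the use of a fixed simplex in [10, Lemma 3.4].

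The removal of growth conditions is not new in itself. For scalar functions of several variables we refer to [9] and, for integrands discontinuous in the gradient, to [2, 3]; see also [4]. The approximation theorems for Lipschitz functions in [2, 3] assume local bounds on the integrand and continuity in the state, uniformly for bounded gradients. The passage to $W^{1,1}$ there rests on a separate theorem on the Lavrentiev gap. Here one construction treats absolutely continuous vector-valued curves directly.

## 2. NOTATION AND PRELIMINARY RESULTS

We use on $\mathbb R^N$ the norm $|\xi|=|\xi^1|+\dots+|\xi^N|$ and denote by $e_1,\dots,e_N$ the canonical basis. The Lebesgue measure of a set $E\subset\mathbb R$ is $|E|$. A curve is *admissible* if it belongs to $AC([a,b],\mathbb R^N)$ and joins $A$ to $B$. It is *polygonal* if it is continuous and consists of finitely many affine pieces. The *cost* of a polygonal arc $\gamma$, defined on any compact interval, is $\int L(\gamma,\gamma')\,dt$. Since $L$ is autonomous, the cost is unchanged by a translation of time.

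As in [10], $L:\mathbb R^N\times\mathbb R^N\to\mathbb R$ is always Borel, and the bipolar $L^{**}(x,\cdot)$ of $L(x,\cdot)$ never takes the value $-\infty$. We recall that

$$L^{**}(x,\xi)=\inf\left\{\sum_{i=1}^m\lambda_iL(x,\xi_i):\ m\ge1,\ \lambda_i>0,\ \sum_{i=1}^m\lambda_i=1,\ \sum_{i=1}^m\lambda_i\xi_i=\xi\right\}.\tag{2.1}$$

Indeed, the right-hand side is convex in $\xi$ and lies between $L^{**}$ and $L$. It is therefore finite, hence continuous in $\xi$, and so cannot exceed $L^{**}$. If $L$ is upper semicontinuous in $x$, then so is $L^{**}$ by (2.1). Being also continuous in $\xi$, the function $L^{**}$ is then Borel.

An integral is given the value $+\infty$ whenever the positive part of the integrand is not integrable. Thus $F$ and $F^{**}$ are always defined, and $F^{**}\le F$.

The rest of this section is not used in the proof of the main theorem. It records the growth conditions of [5, 10]; here $\partial$ is the subdifferential in $\xi$.

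**Conical growth assumption (CGA).** Given a compact set $C$ and $R_0\ge0$, there are $\varepsilon,R>0$ and $c\in\mathbb R$ such that

$$L^{**}(x,\xi)\ge L^{**}(x,\xi_0)+p\cdot(\xi-\xi_0)+\varepsilon|\xi|+c$$

whenever $x\in C$, $|\xi_0|\le R_0$, $p\in\partial L^{**}(x,\xi_0)$ and $|\xi|\ge R$.

**Growth assumption (GA).** For some choice of $p(x,\xi)\in\partial L^{**}(x,\xi)$, the quantity $p(x,\xi)\cdot\xi-L^{**}(x,\xi)$ tends to $+\infty$ as $|\xi|\to\infty$, uniformly for $x$ in compact sets.

**Remark 2.1.** Under the hypotheses of [10, Th. 3.6] our convention on integrals is immaterial, because the negative parts are always integrable. To see this, let $x$ lie in a compact set $C$, take $p\in\partial L^{**}(x,0)$ and put $q(\xi)=L^{**}(x,0)+p\cdot\xi$. By (CGA), $L(x,\xi)\ge q(\xi)+1$ for $|\xi|\ge r$, with $r>0$ independent of $x$. Since $q+1$ is not a minorant of $L(x,\cdot)$, some $\eta$ with $|\eta|<r$ satisfies $L(x,\eta)<q(\eta)+1$. If $m$ bounds $|L|$ on $C\times\{|\xi|\le2r\}$, then $q(\eta)>-m-1$, while $q(\eta+\zeta)\le m$ for $|\zeta|\le r$. Hence

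$$L(x,\xi)\ge L^{**}(x,\xi)\ge q(\xi)\ge-m-1-(2m+1)(1+|\xi|/r).$$

## 3. RELAXATION

The following theorem contains [10, Th. 3.6].

**Theorem 3.1.** *Assume that $x\mapsto L(x,\xi)$ is upper semicontinuous for every $\xi\in\mathbb R^N$. Then for every admissible $y$ and every real $c>F^{**}(y)$ there is an admissible polygonal curve $z$ with $F(z)<c$. In particular, $\inf F=\inf F^{**}$.*

We first describe the construction. On most short intervals, $y$ can be imitated by a zigzag whose cost is governed by $L^{**}$. We run each zigzag for only a fraction $1-\theta$ of the length of its interval. This leaves a time of at least $\theta(b-a)$ in which to close all the gaps. Their total length is also of order $\theta$, so they can be closed at a speed independent of $\theta$, and hence at a cost of order $\theta$.

The zigzags are provided by the next lemma.

**Lemma 3.2.** *Let $L$ be as in Theorem 3.1, $y\in AC([a,b],\mathbb R^N)$ and $0<\theta<1$. Let $\ell$ and $g$ be integrable functions with*

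$$L^{**}(y,y')<\ell,\qquad |y'|<g\qquad\text{a.e. in }[a,b].\tag{3.1}$$

*Call an interval $I=[s,s+h]\subset[a,b]$, $h>0$, **good** if there is a polygonal arc $\gamma_I:[0,(1-\theta)h]\to\mathbb R^N$, starting at $y(s)$, such that*

$$\operatorname{cost}(\gamma_I)\le(1-\theta)\int_I\ell,\qquad \big|y(s+h)-\gamma_I((1-\theta)h)\big|\le\theta\int_I g.\tag{3.2}$$

*Then, for almost every $t$, all sufficiently short intervals containing $t$ are good.*

*Proof.* Let $t$ be a Lebesgue point of $y'$, $\ell$ and $g$ at which (3.1) holds. By (2.1) there is a convex combination with

$$\sum_{i=1}^m\lambda_i\xi_i=y'(t),\qquad \sum_{i=1}^m\lambda_iL(y(t),\xi_i)<\ell(t).$$

For $I=[s,s+h]$ containing $t$, let $\gamma_I$ start at $y(s)$ and move with velocity $\xi_i$ for a time $(1-\theta)\lambda_ih$, for $i=1,\dots,m$ in turn.

As $h\to0$, the arc $\gamma_I$ shrinks to the point $y(t)$. The finitely many functions $L(\cdot,\xi_i)$ are upper semicontinuous at that point, so

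$$\limsup_{h\to0}\frac{\operatorname{cost}(\gamma_I)}h\le(1-\theta)\sum_{i=1}^m\lambda_iL(y(t),\xi_i)<(1-\theta)\ell(t)=\lim_{h\to0}\frac{1-\theta}h\int_I\ell .$$

The displacement along $\gamma_I$ is $(1-\theta)h\,y'(t)$, so

$$\frac{\big|y(s+h)-\gamma_I((1-\theta)h)\big|}h=\left|\frac1h\int_Iy'-(1-\theta)y'(t)\right|\longrightarrow\theta|y'(t)|<\theta g(t)=\lim_{h\to0}\frac\theta h\int_Ig .$$

Both inequalities in (3.2) therefore hold for small $h$. $\square$

*Proof of Theorem 3.1.* Since $F^{**}\le F$, it is enough to find $z$. Put

$$\ell=\max\{L^{**}(y,y'),-k\}+1/k,\qquad g=|y'|+1.$$

These functions are integrable and satisfy (3.1). By monotone convergence we can fix $k$ so large that $\int_a^b\ell<c$. Set

$$G=\int_a^bg,\qquad K=\frac{2G}{b-a},\qquad V=\{0,\pm Ke_1,\dots,\pm Ke_N\}.$$

As $V$ is finite, upper semicontinuity gives a constant $M$ such that $L(x,v)\le M$ for $|x|\le|A|+2G$ and $v\in V$. Now fix $\theta\in(0,1)$ so small that

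$$(1-\theta)\int_a^b\ell+M\theta(b-a)<c.\tag{3.3}$$

Divide $[a,b]$ into $n$ equal intervals, and let $E_n$ be the union of those that are not good. By Lemma 3.2, the characteristic function of $E_n$ tends to $0$ almost everywhere. By dominated convergence, $|E_n|$, $\int_{E_n}\ell$ and $\int_{E_n}g$ tend to $0$. We consider only $n$ so large that $\int_{E_n}g\le\theta G$.

Starting from $A$ at time $a$, we travel from $y(s)$ to $y(s+h)$ for each interval $I=[s,s+h]$ of the partition in turn. If $I$ is good, we first follow $\gamma_I$. Then, whether $I$ is good or not, we reach $y(s+h)$ by a *link*, which corrects the $N$ coordinates one after another at speed $K$.

The length of a link is the distance between its ends. This is at most $\theta\int_Ig$ if $I$ is good, by (3.2), and at most $\int_Ig$ otherwise. The links thus have total length at most $2\theta G$, and take a total time of at most $2\theta G/K=\theta(b-a)$. The arcs $\gamma_I$ take the total time $(1-\theta)(b-a-|E_n|)$. We therefore arrive at $B$ no later than time $b$, and we rest there until time $b$. This defines an admissible polygonal curve $z_n$.

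The time spent on the links and at rest is exactly $\theta(b-a)+(1-\theta)|E_n|$. During this time $z_n'\in V$. Moreover $|z_n|\le|A|+2G$ there, because $|y|\le|A|+G$ and each link has length at most $G$ and ends on the curve $y$. Adding the costs, we obtain from (3.2)

$$F(z_n)\le(1-\theta)\int_{[a,b]\setminus E_n}\ell+M\big(\theta(b-a)+(1-\theta)|E_n|\big).$$

As $n\to\infty$, the right-hand side tends to the left-hand side of (3.3). Hence $F(z_n)<c$ for large $n$. $\square$

The example of Mariconda and Treu shows that upper semicontinuity in $x$ cannot be replaced by lower semicontinuity.

**Example 3.3** ([10, Ex. 3.7]). Take $N=1$, $[a,b]=[0,1]$, $A=B=0$ and

$$L(x,\xi)=\chi_{\mathbb R\setminus\{0\}}(x)+\chi_{\{0\}}(\xi)+\xi^2,$$

where $\chi$ denotes a characteristic function. Then $L^{**}(x,\xi)=\chi_{\mathbb R\setminus\{0\}}(x)+\xi^2$, so $\inf F^{**}=0$. Every admissible $y$ has $y'=0$ almost everywhere on $\{y=0\}$. Thus $L(y,y')\ge1$ almost everywhere, and $\inf F\ge1$.

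## 4. LIPSCHITZ REGULARITY OF THE MINIMA OF $(P)$

Relaxation transfers regularity from $(P^{**})$ to $(P)$. For convex integrands we quote the following result of [11], also recalled in [10, Th. 4.2]. It is used only in this section.

**Theorem 4.1** ([11]). *If $L$ is convex in $\xi$ and satisfies (GA), then every minimizer $y$ of $(P)$ with $F(y)$ finite is Lipschitz.*

The argument of [10, Th. 4.3] now applies with upper semicontinuity in place of continuity.

**Theorem 4.2.** *If $L$ is upper semicontinuous in $x$ and satisfies (GA), then every minimizer $y$ of $(P)$ with $F(y)$ finite is Lipschitz.*

*Proof.* Theorem 3.1 gives $F^{**}(y)\le F(y)=\inf F=\inf F^{**}$, so $y$ minimizes $F^{**}$, with a finite value. The integrand $L^{**}$ is Borel and convex in $\xi$. It satisfies (GA), since that condition depends only on the bipolar. Theorem 4.1 therefore applies to $(P^{**})$. $\square$
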